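# A short proof of the moderate deviation principle for Bayes posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichelsbacher and Ganesh proved a moderate deviation principle for the posterior distribution of the law of an i.i.d. sample. They assume that the empirical measures approach a regular point of the prior faster than the deviation scale and, on a general measurable space, that the prior is exchangeable with respect to finite projections. We give a short, self-contained proof under the same assumptions. On a finite space both bounds come from one convexity inequality, which remains valid on the boundary of the simplex. The general case follows from the weak compactness of balls in $L^2$.

*Key words:* moderate deviations, Bayes posteriors, relative entropy, convexity, $\tau$-topology

## 1 Introduction

A basic question about a Bayesian procedure is whether the posterior concentrates near the law of the data, and how fast. Freedman [13] showed that concentration can fail on a countable sample space, and Schwartz [18] gave a sufficient condition in terms of relative entropy. Ganesh and O'Connell found the large deviations of the posterior on finite spaces [14] and for Dirichlet priors [15]. For parametric models, Dudley and Haughton [8] approximate posterior probabilities of half-spaces with small relative error, Bochkina and Green [3] and Brunel [5] obtain limit laws at boundary points, and Ermakov [11] studies moderate deviations of Bayes estimators and of posterior concentration under the sampling law.

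Our subject is the moderate deviation principle of Eichelsbacher and Ganesh [9]. We reprove their Theorems 1 and 2, which treat finite and general sample spaces. Theirs is the only earlier proof known to us.

Throughout, $(b_n)$ is a positive sequence with

$$
\varepsilon=\varepsilon_n:=\frac{b_n}{n}\to0,\qquad s=s_n:=\frac{b_n^2}{n}=n\varepsilon^2\to\infty. \tag{1}
$$

Random elements $\eta_n$ of a topological space satisfy the *large deviation principle* (LDP) with speed $n/b_n^2$ and rate function $I$ if $I\ge 0$ is lower semicontinuous and, for every measurable set $B$,

$$
-\inf_{B^\circ}I\le\liminf_{n\to\infty}\frac1s\log\mathbb P(\eta_n\in B)\le\limsup_{n\to\infty}\frac1s\log\mathbb P(\eta_n\in B)\le-\inf_{\bar B}I .
$$

The rate function is *good* if its level sets are compact. We call a sequence $p_n\ge0$ *negligible* if $s^{-1}\log p_n\to-\infty$.

Fix a prior $\pi$, a probability measure $\mu$ and observations $x_1,x_2,\dots$. Let $\mu_n=\frac1n\sum_{i\le n}\delta_{x_i}$, let $\nu_n$ be a random probability measure distributed according to the posterior given $x_1,\dots,x_n$, and put

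$$
\eta_n=\frac{\nu_n-\mu}{\varepsilon}.
$$

Under the assumptions stated in Sections 2 and 3, $(\eta_n)$ satisfies the LDP with rate function

$$
I(v)=\begin{cases}\dfrac12\displaystyle\int\Big(\frac{dv}{d\mu}\Big)^2d\mu, & \text{if } v\ll\mu \text{ and } v \text{ has total mass } 0,\\[2mm] +\infty, & \text{otherwise.}\end{cases} \tag{2}
$$

The same function governs the moderate deviations of empirical measures [1, 4].

In the finite case, the proof in [9] computes a limiting moment generating function. This requires solving a constrained optimization problem, expanding its Lagrange multiplier and finding the exact order of two Laplace integrals. The Gärtner–Ellis theorem and a Legendre transform then give the result. The general case uses the theory of exponential approximations in completely regular spaces [10], together with a martingale convergence argument to identify the rate function.

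We need none of these steps. In the finite case we shrink a subset of the simplex towards a point and use the convexity of relative entropy. Shrinking towards $\mu_n$ gives the upper bound, and shrinking towards $\mu_n+\varepsilon u$ gives the lower bound at $u$. The normalizing constant of the posterior cancels from both main estimates. In the general case we separate a level set of $I$ from a closed set by one finite partition. We use two facts from functional analysis: closed balls in a Hilbert space are weakly compact; and, in a topological vector space, a compact set $K$ disjoint from a closed set $F$ satisfies $(K+V)\cap F=\emptyset$ for some neighbourhood $V$ of $0$ [17, Theorem 1.10].

Both devices come from elsewhere. Blum and Kalai [2] shrink the simplex towards a point in their analysis of universal portfolios. Tail bounds like (7) below are known for log-concave densities; see Klartag and Milman [16] and Fradelizi, Madiman and Wang [12, Corollary 4.7]. Section 3 is a direct version of the projective limit argument of Dawson and Gärtner [7]. Finite partitions are used in this spirit by de Acosta [1], Csiszár [6], and Ganesh and O'Connell [15].

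## 2 The finite case

Let $\Omega$ be a finite set, $\Delta\subset\mathbb R^\Omega$ the simplex of probability vectors, $d=|\Omega|-1$ its dimension and $\lambda$ Lebesgue measure on $\Delta$. Write $\|v\|=\sum_z|v(z)|$. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

The relative entropy $H(p|q)=\sum_{z:\,p(z)>0}p(z)\log(p(z)/q(z))$ of $p,q\in\Delta$ satisfies

$$
\sum_z\frac{(q(z)-p(z))^2}{2\max\{p(z),q(z)\}}\le H(p|q)\le\sum_z\frac{(q(z)-p(z))^2}{2\min\{p(z),q(z)\}}. \tag{3}
$$

To see this, write $H(p|q)=\sum_z\int_{p(z)}^{q(z)}\frac{t-p(z)}{t}\,dt$ and bound the denominator by its values at the endpoints.

By Bayes' formula, the law of $\nu_n$ is

$$
\Pi(dq)=Z^{-1}e^{-\varphi(q)}\pi(dq),\qquad \varphi(q)=nH(\mu_n|q),\qquad Z=\int_\Delta e^{-\varphi}d\pi, \tag{4}
$$

where we suppress the dependence on $n$. The function $\varphi:\Delta\to[0,\infty]$ is convex and vanishes at $\mu_n$.

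**Definition:** A point $\mu\in\Delta$ is *regular* for $\pi$ if there are $\rho,c,C\in(0,\infty)$ such that $c\lambda\le\pi\le C\lambda$ as measures on $U=\{q\in\Delta:\|q-\mu\|<\rho\}$.

Regularity gives $Z>0$, since $\varphi$ is finite $\lambda$-almost everywhere. The following is Theorem 1 of [9], without the assumption made there that $\mu(z)>0$ for all $z$.

**Theorem 1** *Assume (1), let $\mu$ be regular for $\pi$, and suppose that $\|\mu_n-\mu\|=o(b_n/n)$. Then $(\eta_n)$ satisfies the LDP on $\mathbb R^\Omega$ with speed $n/b_n^2$ and the convex good rate function (2).*

**Proof:** The function $I$ is a positive definite quadratic form on a subspace and is infinite elsewhere, so it is convex and good. The case $d=0$ is trivial. Let $d\ge1$, and let $n$ be large enough that $\mu_n\in U$, $\varepsilon<\rho$ and $1<s<n$.

For $r,q\in U$ and $0<\theta<1$, convexity gives $\varphi(\theta q+(1-\theta)r)\le\theta\varphi(q)+\varphi(r)$. The map $q\mapsto\theta q+(1-\theta)r$ sends $U$ into $U$ and multiplies volumes by $\theta^d$. Hence, for every Borel set $B\subset U$,

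$$
Z\,\Pi\big(\theta B+(1-\theta)r\big)\ \ge\ c\,\theta^d e^{-\varphi(r)}\int_B e^{-\theta\varphi}\,d\lambda . \tag{5}
$$

*Upper bound.* With $B=U$ and $r=\mu_n$, (5) gives

$$
Z\ge c\,\theta^d\int_Ue^{-\theta\varphi}\,d\lambda. \tag{6}
$$

Let $F$ be closed. We may assume $\inf_FI>0$, and we fix $0<L<\inf_FI$. On the set $\{\varphi>Ls\}$ we have $e^{-\varphi}\le e^{L-Ls}e^{-\varphi/s}$, so (6) with $\theta=1/s$ yields

$$
\Pi(U\cap\{\varphi>Ls\})\le\frac Cc\,s^de^{L-Ls}. \tag{7}
$$

Since $e^{-\varphi(q)/n}\ge\prod_zq(z)$, (6) with $\theta=1/n$ yields $Z\ge c_1n^{-d}$ for a constant $c_1>0$. By (3) and $\mu_n\to\mu$, there is a constant $c_2>0$ such that $\varphi\ge c_2n$ outside $U$ for large $n$. Thus $\Pi(\Delta\setminus U)\le c_1^{-1}n^de^{-c_2n}$, which is negligible because $s=o(n)$.

We claim that, for large $n$, every $q\in\Delta$ with $(q-\mu)/\varepsilon\in F$ satisfies $\varphi(q)>Ls$. Otherwise, along a subsequence, there are $q_n\in\Delta$ with $v_n:=(q_n-\mu)/\varepsilon\in F$ and $\varphi(q_n)\le Ls$. As $(q_n-\mu_n)/\varepsilon=v_n+o(1)$, (3) gives

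$$
\sum_z\frac{(v_n(z)+o(1))^2}{2\max\{\mu_n(z),q_n(z)\}}\le L .
$$

So $(v_n)$ is bounded, $q_n\to\mu$, and a further subsequence of $(v_n)$ converges to some $v\in F$ of total mass $0$. The denominators tend to $2\mu(z)$. Therefore $v$ vanishes wherever $\mu$ does, and $I(v)\le L$. This contradicts the choice of $L$.

The claim and the two estimates before it give $\limsup s^{-1}\log\mathbb P(\eta_n\in F)\le-L$. Now let $L\uparrow\inf_FI$.

*Lower bound.* Let $G$ be open and let $u\in G$ satisfy $I(u)<\infty$. We apply (5) with

$$
r=\mu_n+\varepsilon u,\qquad B=\{q\in\Delta:\|q-\mu\|<\varepsilon\},\qquad\theta=1/s .
$$

Since $u$ has total mass $0$ and vanishes wherever $\mu$ does, $r\in U$ for large $n$, and (3) gives $\varphi(r)\le s(I(u)+o(1))$. By the Cauchy–Schwarz inequality, $I(v)\ge\|v\|^2/2$, so the upper bound for $\{v:\|v\|\ge1\}$ shows that $\Pi(B)\to1$. Uniformly in $q\in B$,

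$$
\frac{\theta q+(1-\theta)r-\mu}{\varepsilon}=\theta\,\frac{q-\mu}{\varepsilon}+(1-\theta)\Big(u+\frac{\mu_n-\mu}{\varepsilon}\Big)\longrightarrow u,
$$

so $\theta B+(1-\theta)r\subset\mu+\varepsilon G$ for large $n$. Finally, $\int_Be^{-\theta\varphi}d\lambda\ge\int_Be^{-\varphi}d\lambda\ge Z\,\Pi(B)/C$. Dividing (5) by $Z$, we obtain

$$
\mathbb P(\eta_n\in G)\ge\frac cC\,s^{-d}e^{-s(I(u)+o(1))}\,\Pi(B).
$$

Hence $\liminf s^{-1}\log\mathbb P(\eta_n\in G)\ge-I(u)$. ∎

## 3 The general case

Let $(S,\mathcal S)$ be a measurable space, $M(S)$ the space of finite signed measures on it, and $M_1(S)$ the subset of probability measures. The maps $v\mapsto v(A)$, $A\in\mathcal S$, generate both the $\tau$-topology and the $\sigma$-algebra that we use on $M(S)$.

Let $\mathcal P$ be the family of finite partitions of $S$ into nonempty measurable sets, called cells. Let $\mathcal P_\mu$ consist of the partitions whose cells all have positive $\mu$-measure. For $P\in\mathcal P$ write $v_P=(v(A))_{A\in P}$, let $\pi_P$ be the image of the prior under $\nu\mapsto\nu_P$, and let $I_P$ be the function (2) on $\mathbb R^P$ associated with $\mu_P$. The next two notions are those of [9].

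**Definition:** A measure $\mu\in M_1(S)$ is *regular* for $\pi$ if $\mu_P$ is regular for $\pi_P$ for every $P\in\mathcal P$. The prior is *exchangeable with respect to finite projections* if, for every $P\in\mathcal P_\mu$ and every $n$, the law of $\nu_{n,P}$ is the posterior (4) formed from $\pi_P$ and $\mu_{n,P}$.

**Theorem 2** *Assume (1), let $\mu$ be regular for $\pi$, and let $\pi$ be exchangeable with respect to finite projections. Suppose that $\|\mu_{n,P}-\mu_P\|=o(b_n/n)$ for every $P\in\mathcal P$. Then $(\eta_n)$ satisfies the LDP on $M(S)$, in the $\tau$-topology, with speed $n/b_n^2$ and the convex good rate function (2).*

The posterior can give mass to a $\mu$-null set, as it does for the uniform prior on a two-point space when $\mu$ is a point mass. The proof in [9] treats this mass as zero. We control it by Theorem 1 when $\mathcal S$ is finite, and otherwise by Lemma 1, which follows the main argument.

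**Proof of Theorem 2:** If $\mathcal S$ is finite, apply Theorem 1 to its set of atoms. So let $\mathcal S$ be infinite. By Theorem 1 and exchangeability,

$$
(\eta_{n,P})\text{ satisfies the LDP with rate function }I_P,\quad\text{for every }P\in\mathcal P_\mu. \tag{8}
$$

The function $I$ is clearly convex. Its level set $K_L=\{I\le L\}$ is the image, under $f\mapsto f\mu$, of a closed ball in the Hilbert space $\{f\in L^2(\mu):\int f\,d\mu=0\}$. This map is continuous from the weak topology to the $\tau$-topology, which is Hausdorff. Hence $K_L$ is compact and closed, and $I$ is a good rate function.

*Choice of a partition.* Any neighbourhood $V$ of $0$ contains a set $\{v:\|v_Q\|<3\delta\}$ with $Q\in\mathcal P$ and $\delta>0$. Let $N$ be the union of the $\mu$-null cells of $Q$, and obtain $P\in\mathcal P_\mu$ by merging them into one of the other cells. If $u\ll\mu$, then $\eta_n-u$ equals the nonnegative measure $\nu_n/\varepsilon$ on subsets of $N$, so that

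$$
\|\eta_{n,Q}-u_Q\|\le\|\eta_{n,P}-u_P\|+2\eta_n(N).
$$

Put $E_n=\{\eta_n(N)\ge\delta\}$. Then $\mathbb P(E_n)$ is negligible by Lemma 1, and outside $E_n$,

$$
u\ll\mu\ \text{ and }\ \|\eta_{n,P}-u_P\|<\delta\quad\Longrightarrow\quad\eta_n\in u+V. \tag{9}
$$

Now let $B\subset M(S)$ be measurable.

*Lower bound.* Let $u\in B^\circ$ satisfy $I(u)<\infty$. Choose $V$ with $u+V\subset B$, and take $P,\delta,E_n$ as above. By (9),

$$
\mathbb P(\eta_n\in B)\ge\mathbb P(\|\eta_{n,P}-u_P\|<\delta)-\mathbb P(E_n).
$$

The Cauchy–Schwarz inequality on each cell gives $I_P(u_P)\le I(u)$. So (8) yields $\liminf s^{-1}\log\mathbb P(\eta_n\in B)\ge-I(u)$.

*Upper bound.* We may assume $\inf_{\bar B}I>0$. Let $0<L<\inf_{\bar B}I$. The compact set $K_L$ is disjoint from $\bar B$, so we can choose $V$ with $(K_L+V)\cap\bar B=\emptyset$. Take $P,\delta,E_n$ as above. The measure

$$
u=\sum_{A\in P}\frac{\eta_n(A)}{\mu(A)}\,\mu(\,\cdot\cap A)
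$$

satisfies $u\ll\mu$, $u_P=\eta_{n,P}$ and $I(u)=I_P(\eta_{n,P})$. If this last value is at most $L$ and $E_n$ does not occur, then (9) puts $\eta_n$ in $K_L+V$, and hence outside $B$. Thus

$$
\mathbb P(\eta_n\in B)\le\mathbb P\big(I_P(\eta_{n,P})\ge L\big)+\mathbb P(E_n).
$$

The vector $\eta_{n,P}$ lies in the hyperplane of total mass $0$, on which $I_P$ is continuous. Applying (8) to the closed subset of this hyperplane where $I_P\ge L$, we get $\limsup s^{-1}\log\mathbb P(\eta_n\in B)\le-L$. Let $L\uparrow\inf_{\bar B}I$. ∎

**Lemma 1** *Under the assumptions of Theorem 2, let $\mathcal S$ be infinite, $\mu(N)=0$ and $\delta>0$. Then $\mathbb P(\eta_n(N)\ge\delta)$ is negligible.*

**Proof:** We first show that there are sets of arbitrarily small positive $\mu$-measure. Suppose that $N_1,N_2$ are disjoint nonempty $\mu$-null sets, and let $D=N_1\cup N_2$. Regularity for the partitions $\{D,D^c\}$ and $\{N_1,N_2,D^c\}$ gives, respectively, the two inequalities

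$$
c't\le\pi\{\nu:\nu(D)\le t\}\le C't^2
$$

for some positive constants $c',C'$ and all small $t>0$. This is impossible, so a partition has at most one null cell. As $\mathcal S$ is infinite, there are partitions with an arbitrarily large number $m$ of cells, and each has a cell $A$ with $0<\mu(A)\le1/(m-1)$.

Now take any $A$ with $a=\mu(A)\in(0,1)$ and write

$$
\eta_n(N)=\eta_n(A\cup N)-\eta_n(A\setminus N).
$$

If $\eta_n(N)\ge\delta$, then $|\eta_n(W)|\ge\delta/2$ for $W=A\cup N$ or for $W=A\setminus N$. In both cases $\mu(W)=a$, so $P=\{W,W^c\}$ belongs to $\mathcal P_\mu$ and $I_P(v_P)\ge v(W)^2/(2a)$. By (8),

$$
\limsup_{n\to\infty}\frac1s\log\mathbb P(\eta_n(N)\ge\delta)\le-\frac{\delta^2}{8a}.
$$

Let $a\to0$. ∎

**Remark.** The first paragraph of this proof shows that regularity for partitions with null cells is a restrictive assumption. For infinite $\mathcal S$ we used it nowhere else. Consequently, if $\mu$ has sets of arbitrarily small positive measure, Theorem 2 holds with regularity assumed only for $P\in\mathcal P_\mu$. This covers, for example, a Dirichlet prior on $\mathbb N$ whose parameter charges every point, together with any $\mu$ of infinite support.

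The same weakening is possible, for finite or infinite $\mathcal S$, if $\nu_n(N)=0$ almost surely for every $n$ and every $\mu$-null set $N$. In that case $\mathbb P(E_n)=0$, and the argument from (8) onwards needs no lemma.
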